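# Competitive ratios of deterministic tariffs with few load readings in mobility-as-a-service systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mobility-as-a-Service (MaaS) mechanisms of Xi et al. (2020) price capacity by a function of the current load. The best known guarantees for reusable capacity use prices that inspect the committed load throughout each trip. We study the range between these designs, for one resource, small requests and immediate service. Trip lengths lie in $[1,L]$ and values per unit of resource lie in $[1,\theta]$. A tariff is a deterministic, time-invariant posted-price rule that reads the load at $k$ offsets from the present, chosen according to the trip length. If prices are nondecreasing in the readings, then as $\theta\to\infty$ the coefficient of $\ln\theta$ in the best competitive ratio is $L^{1/(2k)}$, up to an additive 1. Without monotonicity, four readings achieve the coefficient $L^{o(1)}$. With or without it, $\Theta(\log L)$ readings are necessary and sufficient for a ratio of $O(\ln\theta)$ when $\theta\ge L$.

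*Keywords:* Posted prices, Incentive-compatibility, Online resource allocation, Mobility-as-a-Service.

## 1. Introduction

A MaaS platform sells capacity that returns when a trip ends. Xi et al. (2020) model this capacity as one divisible resource and let each user bid for several travel times. Their unit price is a linear, quadratic or exponential function of the allocated quantity, and they compare these functions numerically. In this study, we ask how much can be gained by choosing any other function, and by showing that function a few more numbers.

We review prices based on the current load (Section 1.1) and forward-looking prices (Section 1.2), and then state our results (Section 1.3).

### 1.1. Prices based on the current load

Xi et al. report constant competitive ratios against an offline program that takes the available capacity of each time slot as given. Our benchmark also controls the admissions that determine this capacity. Against such a benchmark, a ratio of order $\ln\theta$ is unavoidable even without departures (Zhou et al., 2008; Ball and Queyranne, 2009). The coefficient of $\ln\theta$ is therefore the quantity to improve.

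Nekouyan et al. (2025) show that randomized algorithms guided by current utilization are optimal for equal durations, and order-optimal when value equals duration. When values and durations vary independently, Ekbatani et al. (2025) argue through an example and experiments that current utilization is not enough.

### 1.2. Forward-looking prices

Summing exponential prices over a reservation goes back to Awerbuch et al. (1993). Sun et al. (2022) use this approach for knapsacks with departures. Ekbatani et al. (2025) attain the optimal leading coefficient 1, using a number of *inspection times* at least proportional to the duration. Chen et al. (2026) extend that guarantee to drifting rewards. We know of no earlier bound that quantifies the loss of every price rule with a given number of inspection times.

Our upper bounds use exponential prices and the usual primal-dual split into utilities and payments (Buchbinder and Naor, 2009). Our lower bounds use two classical adversarial devices: bids that track the price (Zhou et al., 2008), and the conflict between short and long reservations (Lipton and Tomkins, 1994).

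### 1.3. Our contributions

All results concern the model of Section 2. Write $\Gamma_k(L)$ for the best coefficient of $\ln\theta$, as $\theta\to\infty$, among tariffs with $k$ readings. Write $\Gamma_k^\uparrow(L)$ for the same quantity among monotone tariffs.

- We prove that, for all $k$ and $L$,
$$\bigl|\Gamma_k^\uparrow(L)-L^{1/(2k)}\bigr|\le 1 .$$
For $k=1$ this holds without monotonicity (Propositions 1 and 4).
- A unit price that depends on the current load but not on the trip length has ratio at least $L\ln\theta$. This covers the three price functions of Xi et al. when they are posted with fixed coefficients (Corollary 1).
- For $\theta\ge L$, a ratio of $O(\ln\theta)$ takes $\Theta(\log L)$ readings, however they are combined (Corollary 2). In the same range, monotone tariffs with fixed $k$ have ratio $\exp(\Omega(\sqrt{\log L}))$ (Proposition 5).
- The polynomial bound needs monotonicity, since $\Gamma_4(L)\le\exp(O(\sqrt{\log L\log\log L}))$ (Proposition 2).

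Section 2 defines the model, Section 3 constructs the tariffs, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Tariffs for MaaS systems

### 2.1. Motivation

The current load does not tell the regulator how long congestion will last. If short trips are cheap, they can raise the load while contributing little welfare, and valuable long trips are refused. If short trips are expensive, one group of long trips causes many successive groups of short trips to be refused. Balancing these two losses gives the square root in our bounds.

### 2.2. Problem statement

Fix an integer $L\ge2$ and reals $\theta>1$ and $0<R<1$. The capacity is 1. Finitely many users arrive at real times $t_i$. Simultaneous arrivals are handled one after another, as in Chen et al. (2026).

User $i$ submits finitely many bids, of which at most one is accepted. A bid has a size $Q\in(0,R]$, a length $T\in[1,L]$ and a value $b$, with *unit value* $b/Q\in[1,\theta]$. Acceptance is irrevocable and occupies $Q$ units during $[t_i,t_i+T)$. Xi et al. derive $Q$ from distance and speed. We take $Q$ and $T$ as independent inputs.

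Let ALG be the total value accepted online, and OPT the offline maximum. A mechanism is *$c$-competitive* if $\mathrm{OPT}\le c\,\mathrm{ALG}$ on every input.

### 2.3. Resource pricing

Let $z(s)$ be the total size of the trips accepted so far that occupy time $s$. At time $t$, this function is nonincreasing on $[t,\infty)$.

**Definition 1.** A *tariff with $k$ readings* assigns to each length $T$ a set $S(T)\subset[0,\infty)$ of at most $k$ offsets. At time $t$ it quotes a nonnegative unit price $p$ that depends only on $Q$, $T$ and the readings $z(t+s)$, $s\in S(T)$. Among her bids that fit, the user receives one maximizing $b-Qp$, provided this is nonnegative, and pays $Qp$. The tariff is *monotone* if $p$ is nondecreasing in each reading.

Prices do not depend on the user's reported values, so every tariff is incentive-compatible in those values.

Let $c_k(L,\theta)$ be the infimum of the competitive ratio over all $R$ and all tariffs with $k$ readings, and put
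$$\Gamma_k(L)=\liminf_{\theta\to\infty}\frac{c_k(L,\theta)}{\ln\theta}.$$
Restricting to monotone tariffs defines $\Gamma_k^\uparrow(L)$. Our upper bounds also hold for the limit superior. Bounding $b/(QT)$ instead of $b/Q$, as the papers in Section 1.2 do, changes the value range by at most a factor $L$ and leaves these coefficients unchanged.

## 3. Online tariffs

Let $O$ be an optimal offline set of bids. For $o\in O$, let $p_o$ be the unit price quoted for it online.

**Lemma 1.** (a) If every bid that does not fit is quoted a unit price above $\theta$, then $\mathrm{OPT}\le\mathrm{ALG}+\sum_{o\in O}Q_op_o$.

(b) For $x>0$, the bids of $O$ that start in a given interval of length $\ell$ satisfy $\sum Q_o\min(T_o,x)\le\ell+x$.

*Proof.* The owner of $o$ obtains utility at least $b_o-Q_op_o$, and all utilities sum to at most ALG. This gives (a). For (b), truncate each trip to length at most $x$. The truncated trips respect the capacity and lie in an interval of length $\ell+x$. ∎

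### 3.1. A monotone tariff

Put $\sigma=L^{1/k}$, $s_0=0$, and $s_r=\sigma^r$ for $1\le r<k$. Let $q(T)=\max\{r<k:s_r<T\}$. For $0\le r\le q(T)$ define
$$W_r(T)=\min(T,\sigma^{r+1})+\sigma^{r+1/2},\qquad w_r(T)=W_r(T)-W_{r-1}(T),$$
where $W_{-1}=0$. The weights are positive, $w_0\ge2$, and they sum to at most $2L$. Given $\omega\in(0,1]$, quote
$$p=\sum_{r\le q(T)}w_r(T)\,\phi\bigl(z(t+s_r)\bigr),\qquad \phi(z)=\frac{\omega}{2L}(e^{\lambda z}-1),\qquad \lambda=\frac{\ln(1+\theta L/\omega)}{1-R}.$$
For $k=1$ this is $(\sqrt L+T)\,\phi(z(t))$: a base fare plus a time charge, multiplied by a surge factor.

**Proposition 1.** This monotone tariff has competitive ratio at most
$$1+(1+\omega)\bigl(1+L^{1/(2k)}\bigr)\frac{e^{\lambda R}-1}{R}.$$
Consequently $\Gamma_k^\uparrow(L)\le L^{1/(2k)}+1$.

*Proof.* If $z(t)>1-R$ then $p>\theta$, so Lemma 1(a) applies.

Let $\Delta_i(s)$ be the increase in $\phi(z(s))$ caused by accepting trip $i$. By convexity, $\Delta_i$ is nonincreasing on $[t_i,\infty)$, and it vanishes from $t_i+T_i$ onwards. We have $\sum_oQ_op_o=\sum_iC_i$, where
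$$C_i=\sum_{o\text{ after }i}Q_o\sum_{a\le q(T_o)}w_a(T_o)\,\Delta_i(t_o+s_a).$$

Fix $i$. For $r\le q(T_i)$ write $\delta_r=\Delta_i(t_i+s_r)$ and $\ell_r=\min(T_i,\sigma^{r+1})$, and set $\delta_{q(T_i)+1}=0$. For every $x\ge0$,
$$\Delta_i(t_i+x)\le\sum_{r\le q(T_i)}(\delta_r-\delta_{r+1})\,\mathbf 1[x<\ell_r].$$

Substitute this into $C_i$. The $r$-th indicator forces $t_o\in[t_i,t_i+\ell_r)$ and $a\le r$. Moreover,
$$\sum_{a\le\min(r,q(T_o))}w_a(T_o)\le\min(T_o,\sigma^{r+1})+\sqrt\sigma\,\min(T_o,\sigma^r).$$
By Lemma 1(b), the coefficient of $\delta_r-\delta_{r+1}$ is therefore at most
$$\ell_r+\sigma^{r+1}+\sqrt\sigma\,(\ell_r+\sigma^r)=(1+\sqrt\sigma)\,W_r(T_i).$$
Summation by parts gives
$$C_i\le(1+\sqrt\sigma)\sum_rw_r(T_i)\,\delta_r\le(1+\sqrt\sigma)(e^{\lambda Q_i}-1)(p_i+\omega).$$

Finally, $p_i+\omega\le(1+\omega)b_i/Q_i$, and $(e^{\lambda Q}-1)/Q$ increases with $Q$. Summing over $i$ proves the ratio. For the last statement, let $R\to0$, then $\theta\to\infty$, then $\omega\to0$. ∎

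### 3.2. A non-monotone tariff with four readings

The next tariff gives a discount when little capacity is due to return on the time scale of the requested trip.

Let $h\ge2$ be an integer with $M=L^{1/h}\ge2$. Define the *bands* $I_1=(0,M]$ and $I_a=(M^{a-1},M^a]$ for $2\le a\le h$. A bid has *class* $a$ if $T\in I_a$. A trip in progress is *in band $a$* if its remaining time lies in $I_a$. Let $y_a$ be the total size in band $a$, and put
$$\lambda=2\ln(1+\theta L),\qquad \mu_a=\lambda(14\ln L)^a,\qquad P_a=(e^{\lambda z(t)}-1)\min\{1,\,e^{\mu_ay_a}/L\}.$$
Class 1 is quoted $P_1$, and class $a\ge2$ is quoted $\max(P_a,P_{a-1})$. This uses only the offsets $0,M^{a-2},M^{a-1},M^a$.

**Proposition 2.** For $R\le1/\mu_h$, this tariff has ratio $O\bigl(L^{2/h}(14\ln L)^h\ln(\theta L)\bigr)$. Hence $\Gamma_4(L)\le\exp(O(\sqrt{\ln L\ln\ln L}))$ for large $L$.

*Proof.* Prices exceed $\theta$ when $z(t)>1/2$, so Lemma 1(a) applies. Call an accepted trip *discounted* if its unit price was below $e^{\lambda z(t)}-1$, and *regular* otherwise. Put $q_a=(\ln L)/\mu_a=1/(14\mu_{a-1})$, so that $R\le q_a$ for $a\le h$. A discounted trip of class $a$ saw $y_a<q_a$, and also $y_{a-1}<q_{a-1}$ if $a\ge2$.

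*Discounted load.* At any moment, the discounted class-$a$ trips in band $a$ have total size at most $2q_a$, because the last one accepted saw all the others in that band.

For $a\ge2$, all discounted class-$a$ trips in progress have total size at most $6q_{a-1}$. To see this, split them according to whether their remaining time exceeds $M^{a-2}$. In each part, the last trip accepted saw all the others in bands $a-1$ and $a$. For the part with short remaining times, this holds because that trip was accepted more than $M^{a-1}-M^{a-2}\ge M^{a-2}$ ago. Each part thus has size at most $q_{a-1}+q_a+R$.

Summing geometric series, discounted trips of classes at least $a+2$ have total size at most $1/\mu_a$. All discounted trips together have size at most $1/\lambda$.

*Charges.* Let $f$ be the current regular load and $\Psi=e^{\lambda f}$. Then $P_a\le e\Psi$. Accepting a regular trip raises $\Psi$ by at most $2\lambda Q(p+1)\le4\lambda b$.

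Give each acceptance or departure a charge equal to the absolute change in $\Psi/\lambda$, and give each acceptance a further charge $b$. The rises and falls of $\Psi$ balance, so the total charge is at most $9\,\mathrm{ALG}$. Let $E(x)$ be the charge within time distance $x$ of the current moment. We claim that
$$P_a=O\bigl(\lambda E(L)/L+\mu_aE(M^{a+1})\bigr).\tag{1}$$

Future acceptances only enlarge the fall of $\Psi$ at a given departure. We use this in the first two of four cases.

1. Suppose $y_a\le3/\mu_a$. The departures of the current regular trips give $\Psi-1\le\lambda E(L)$. The values of the current discounted trips give $z(t)-f\le E(L)$. Since $e^{\lambda z(t)}-1\le e(\Psi-1)+e\lambda(z(t)-f)$, we get $P_a=O(\lambda E(L)/L)$.
2. Suppose the regular trips in band $a$ have size at least $1/\mu_a$. Then the falls of $\Psi$ during the next $M^a$ time units sum to at least $\Psi(1-e^{-\lambda/\mu_a})$. Hence $E(M^{a+1})\ge\Psi/(2\mu_a)$.
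3. Suppose $\Psi$ was below half its current value during the last $M^{a+1}$ time units. Then again $E(M^{a+1})\ge\Psi/(2\mu_a)$.
4. Otherwise, the discounted trips of classes $a$ and $a+1$ in band $a$ have size at least $y_a-2/\mu_a>1/\mu_a$. List them in order of acceptance, and take the shortest final segment of size at least $1/\mu_a$. Each member of the segment has predecessors of total size at least $y_a-4/\mu_a$. At most $2q_{a+1}\le1/\mu_a$ of these were in band $a+1$ when it arrived. It therefore saw at least $y_a-5/\mu_a$ in band $a$, and a total load $z'$ with $e^{\lambda z'}\ge\Psi/2$. Its price satisfies $2b/Q\ge1+p\ge P_a/(2e^6)$. Thus $E(M^{a+1})\ge P_a/(4e^6\mu_a)$.

This proves (1).

*Summation.* The term $P_a$ is quoted only to bids of length at least $M^{a-1}$. By Lemma 1(b), such bids of $O$ that start within distance $M^{a+1}$ of a given event have total size at most $2M^2+1$. All bids of $O$ that start within distance $L$ of it have total size at most $2L+1$. Hence $\sum_oQ_op_o=O(M^2\mu_h)\,\mathrm{ALG}$.

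For the last statement, take $h=\lceil\sqrt{\ln L/\ln\ln L}\,\rceil$. ∎

## 4. Lower bounds on the competitive ratios

### 4.1. Cheap states

Fix a $c$-competitive tariff with $k$ readings. Every user below submits one bid of size $1/N$, where $N\ge1/R$ is a sufficiently large integer. Put $\varepsilon=c/N$.

A *state* is the multiset of remaining times of the trips in progress. It is *full* if it has $N$ elements. We write $n[x]$ for $n$ trips with remaining time $x$. Such trips are counted at offset $s$ exactly when $s<x$.

Let $\pi(T\mid Y)$ be the least unit value in $[1,\theta]$ at which length $T$ is accepted in state $Y$, or $\infty$ if there is none. Two states *look alike to $T$* if they have equally many trips and the same readings at $S(T)$. They then give the same $\pi(T\mid\cdot)$.

The *cost* of a history is $c$ times its accepted value. To *admit* a trip is to send a user whose unit value is exactly $\pi$, which adds $\varepsilon\pi$ to the cost. Waiting costs nothing.

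**Definition 2.** A state is *$H$-cheap* if some history of cost at most $H$ leads to it. A length $T$ is *$(x,B)$-cheap* if $n[T]$ is $B$-cheap for every integer $0\le n\le x/\varepsilon$.

**Lemma 2.** Suppose a history of cost at most $H$ visits states $Y_1,\dots,Y_r$ at times at least $T$ apart, and put $\pi_i=\pi(T\mid Y_i)$. Then
$$\sum_{i:\pi_i>1}\min(\pi_i,\theta)\le H.$$
In particular, if $Y$ is $H$-cheap and $1\le H<\theta$, then $Y$ is not full and $\pi(T\mid Y)\le H$ for every $T$.

*Proof.* At each visit with $\pi_i>1$, insert $N$ users of length $T$ with unit value just below $\min(\pi_i,\theta)$. They are refused, so the rest of the history is unchanged. The offline solution can serve all of them. Now apply $\mathrm{OPT}\le c\,\mathrm{ALG}$ and pass to the limit in their values. ∎

Two consequences will be used repeatedly. First, if some length is $(x,B)$-cheap with $B<\theta$, then $c>x$, since the full state is not $B$-cheap. Second, an admission multiplies $1+\text{cost}$ by at most $1+\varepsilon$, as long as $1+\text{cost}<\theta$. Therefore
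$$\text{every length is }(x,e^x)\text{-cheap when }1\le e^x<\theta.\tag{2}$$
Together these recover $c\ge\ln\theta$.

### 4.2. Instances with two trip lengths

**Proposition 3.** Let $\rho\ge1$ be an integer, and let lengths $\alpha,\gamma$ satisfy $\gamma\ge\rho\alpha$ and $S(\gamma)\cap[\alpha,\gamma)=\emptyset$. If the tariff is monotone, or if $S(\alpha)\subset[0,\alpha)$, then
$$c\ge\sqrt\rho\,\ln\frac{\theta+\sqrt\rho}{1+\sqrt\rho}.$$

*Proof.* Define
$$A_n=1+\varepsilon\sum_{i<n}\pi(\alpha\mid i[\alpha]),\qquad B_n=1+\frac\varepsilon\rho\sum_{i<n}\pi(\gamma\mid i[\gamma]).$$
If $A_n<\theta$, Lemma 2 gives $\pi(\gamma\mid n[\gamma])=\pi(\gamma\mid n[\alpha])\le A_n$.

Next, reach $n[\gamma]$ and wait. At each of the elapsed times $0,\alpha,\dots,(\rho-1)\alpha$, length $\alpha$ needs unit value at least $\pi(\alpha\mid n[\alpha])$. If $B_n<\theta$, Lemma 2 therefore gives $\pi(\alpha\mid n[\alpha])\le B_n$.

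While both quantities are below $\theta$, each step thus multiplies $A_n+\sqrt\rho B_n$ by at most $1+\varepsilon/\sqrt\rho$. One of them reaches $\theta$ at some first $n\le N$, and then
$$\theta+\sqrt\rho\le A_n+\sqrt\rho B_n\le(1+\sqrt\rho)\,e^{c/\sqrt\rho}.\qquad∎$$

**Corollary 1.** A tariff that reads only the current load has $c\ge\sqrt L\,\ln\frac{\theta+\sqrt L}{1+\sqrt L}$. If its unit price is also independent of $T$, then $c\ge L\ln\theta$.

*Proof.* Take $\alpha=1$ and $\gamma=\rho=L$. In the second case, $\pi(L\mid n[L])=\pi(1\mid n[1])\le B_n$ whenever $B_n<\theta$. Hence $\theta\le(1+\varepsilon/L)^N\le e^{c/L}$. ∎

### 4.3. Instances with three trip lengths

With several readings, the price of a long trip can separate other long trips from the rest. It must still confuse some shorter lengths with each other, or overlook them.

**Definition 3.** Let $\rho\ge2$ be an integer. A pair of lengths $(\beta,\gamma)$ with $\beta\le\gamma$ is *$\rho$-blind* if either

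- (I) $S(\gamma)\cap[0,\beta)=\emptyset$; or
- (II) $\alpha=\beta/\rho\ge1$, $\;S(\gamma)\cap[\alpha,\beta)=\emptyset$, and $S(\alpha)\cap[\gamma-\beta,\gamma)=\emptyset$.

In case (II), all remaining times in $[\alpha,\beta]$ look alike to $\gamma$. All remaining times in $(\gamma-\beta,\gamma]$ look alike to $\alpha$.

Throughout this subsection, fix a $\rho$-blind pair and reals $1\le g<\kappa$ such that
$$(3\kappa)^g<\rho,\qquad\text{or}\qquad\text{the tariff is monotone and }g\kappa\le\rho.\tag{3}$$
In both cases $\kappa\le\rho$. Put
$$u=1+\frac\varepsilon g,\quad v=1+\frac\varepsilon\kappa,\quad \xi=\frac{(k+1)g\kappa}{\kappa-g}\ln(2g),\quad m=\Bigl\lfloor\frac\xi\varepsilon\Bigr\rfloor,\quad d=\Bigl\lfloor\frac{\ln\rho}\varepsilon\Bigr\rfloor.$$
As $N\to\infty$, we have $(u/v)^m\to(2g)^{k+1}$ and $u^d\to\rho^{1/g}$. We take $N$ large enough that $(u/v)^m\ge g^{k+1}$ and, in the first case of (3), $u^d\ge3\kappa$.

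Our aim is to show that the cost of filling the system with length $\beta$ grows by a factor $u$ per trip, rather than $1+\varepsilon$. Lemmas 3 and 4 show that trips of length $\gamma$ can be added cheaply on top of trips of length $\beta$. Lemma 5 then exchanges them for further trips of length $\beta$.

**Lemma 3.** In case (II), suppose that $i[x]+j[\gamma]$ is $H$-cheap for every $x\in[\alpha,\beta]$, where $\rho\le H\le\theta/(2\rho)$. Then, for $0\le a\le d$,
$$\pi(\gamma\mid(i+a)[\beta]+j[\gamma])\le3H.$$

*Proof.* Reach $i[\beta]+j[\gamma]$. At each elapsed time $r\alpha$, $0\le r<\rho$, admit $l$ trips of length $\alpha$. Each round has left when the next begins. This history costs at most
$$H_l=H+\varepsilon\sum_r\sum_{l'<l}\pi_{r,l'},\qquad \pi_{r,l}=\pi\bigl(\alpha\mid l[\alpha]+i[\beta-r\alpha]+j[\gamma-r\alpha]\bigr).$$
If $H_l<\theta$, Lemma 2 gives $\sum_r\pi_{r,l}\le\rho+H_l$. By induction on $l\le d$,
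$$\rho+H_l\le(1+\varepsilon)^l(\rho+H)\le2\rho H\le\theta.$$
Some round $r$ therefore has $\varepsilon\sum_{l<a}\pi_{r,l}\le2H$.

Now reach $i[\beta-r\alpha]+j[\gamma]$ at cost at most $H$, and admit $a$ trips of length $\alpha$. By (II), they pay the same unit values as in round $r$. The resulting state is $3H$-cheap, and to $\gamma$ it looks like $(i+a)[\beta]+j[\gamma]$. Since $3H<\theta$, Lemma 2 applies. ∎

**Lemma 4.** Let $\gamma$ be $(\xi,B)$-cheap with $B\ge1$, and put $F_{ij}=\rho^2Bu^iv^j$. Suppose that $2\rho F_{nm}\le\theta$ and that $i[\beta]$ is $F_{i0}$-cheap for all $i\le n$. Then $i[\beta]+j[\gamma]$ is $F_{ij}$-cheap for all $i\le n$ and $j\le m$.

*Proof.* Since $F_{i,j+1}=F_{ij}+\varepsilon F_{ij}/\kappa$, it suffices to prove
$$\pi(\gamma\mid i[\beta]+j[\gamma])\le F_{ij}/\kappa.\tag{4}$$

In case (I), use induction on $j$. The state is $F_{ij}$-cheap and hence not full. So the left side of (4) equals $\pi(\gamma\mid j[\gamma])\le B\le F_{ij}/\kappa$.

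In case (II), use induction on $i$. For $i'<i$ and $x\in[\alpha,\beta]$, the state $i'[x]+j[\gamma]$ is $F_{i'j}$-cheap. Indeed, we can reach $i'[\beta]$, wait, and then admit the long trips at the unit values bounded by (4).

Suppose the tariff is monotone and $g\kappa\le\rho$. Reach $i'[\beta]+j[\gamma]$ and wait. At each elapsed time $r\alpha$, $0\le r<\rho$, the readings at $S(\alpha)$ are at least those of $i'[\alpha]+j[\gamma]$. Lemma 2 gives
$$\pi(\alpha\mid i'[\alpha]+j[\gamma])\le F_{i'j}/\rho.$$
Starting from $j[\gamma]$, we can therefore reach $i[\alpha]+j[\gamma]$ at cost at most
$$B+\frac\varepsilon\rho\sum_{i'<i}F_{i'j}=B+\frac g\rho\,(F_{ij}-F_{0j})\le F_{ij}/\kappa.$$
To $\gamma$ this state looks like $i[\beta]+j[\gamma]$, so Lemma 2 yields (4).

Suppose instead that $(3\kappa)^g<\rho$. If $i\ge d$, apply Lemma 3 to $i-d$ trips with $a=d$. It bounds the left side of (4) by $3F_{i-d,j}\le F_{ij}/\kappa$. If $i<d$, apply it to zero trips with $a=i$ and $H=\rho B$. The bound is then $3\rho B\le F_{ij}/\kappa$. ∎

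**Lemma 5.** Let $H\ge1$ and $g^kHu^n<\theta$. If $i[\beta]+m[\gamma]$ is $Hu^i$-cheap for all $0\le i\le n$, then
$$\pi(\beta\mid(n+m)[\beta])\le g^kHu^n.$$

*Proof.* Let $\tau_1>\dots>\tau_r$ be the offsets of $S(\beta)$ in $[\beta,\gamma)$, and put $\tau_0=\gamma$. We show by induction on $a$ that
$$\pi(\beta\mid i[\beta]+m[\tau_a])\le g^aHu^i\qquad(i\le n).$$
For $a=0$ this is Lemma 2.

For $a\ge1$, choose a small $\eta>0$. Reach $m[\gamma]$ and wait until the state is $m[\tau_a+\eta]$, which looks like $m[\tau_{a-1}]$ to $\beta$. Admit $i$ trips of length $\beta$. The total cost is at most
$$H+\varepsilon\sum_{i'<i}g^{a-1}Hu^{i'}=H+g^aH(u^i-1)\le g^aHu^i.$$
Wait a further $\eta$. The state is now $i[\beta-\eta]+m[\tau_a]$, which looks like $i[\beta]+m[\tau_a]$ to $\beta$. Lemma 2 completes the induction.

Finally, $r\le k$, and $m[\tau_r]$ looks like $m[\beta]$ to $\beta$. ∎

**Lemma 6.** Let $\gamma$ be $(\xi,B)$-cheap with $B\ge1$. Let $x\ge0$ and $B'=\rho^2Be^{x/g}$. If $2\rho e^{\xi/\kappa}B'\le\theta$, then $\beta$ is $(x,B')$-cheap. Consequently, a $\rho$-blind pair and condition (3) imply
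$$c\ge g\,(\ln\theta-2\xi-4\ln\rho).\tag{5}$$

*Proof.* Put $K=\rho^2B$. We show by induction that $n[\beta]$ is $Ku^n$-cheap for $n\le x/\varepsilon$. To pass from $n$ to $n+1$, it suffices to show that $\pi(\beta\mid n[\beta])\le Ku^n/g$.

If $n<m$, then $n[\beta]$ is reached from $n[\gamma]$ by waiting. So this quantity is at most $B\le K/g$.

If $n\ge m$, apply Lemma 4, and then Lemma 5 with $H=Kv^m$ and with $n-m$ in place of $n$. This gives
$$\pi(\beta\mid n[\beta])\le g^kKv^mu^{n-m}\le Ku^n/g.$$

For (5), let $x$ be its right side, which we may assume positive. By (2) we can take $B=e^\xi$. Then $2\rho e^{\xi/\kappa}B'\le2\theta/\rho\le\theta$, so $c>x$. ∎

### 4.4. Bounds for tariffs with $k$ readings

**Proposition 4.** For all $k\ge1$ and $L\ge2$, $\;\Gamma_k^\uparrow(L)\ge L^{1/(2k)}-1$. Moreover, $\Gamma_1(L)\ge\sqrt L$.

*Proof.* If $L^{1/k}<4$, the first claim follows from $c\ge\ln\theta$. Otherwise put $\rho=\lfloor L^{1/k}\rfloor-2\ge2$. Choose $\gamma\in[\rho^k,\rho^k+2k\rho^{k-1}]$ such that
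$$S(\rho^{r-1})\cap[\gamma-\rho^r,\gamma)=\emptyset\qquad(1\le r<k).$$
This is possible because the excluded values have measure at most $k\sum_{r<k}\rho^r<2k\rho^{k-1}$. Also, $\gamma\le(\rho+2)^k\le L$.

The set $S(\gamma)$ misses one of the $k+1$ disjoint intervals
$$[0,1),\qquad[\rho^{r-1},\rho^r)\quad(1\le r<k),\qquad[\rho^{k-1},\gamma).$$
If it misses the last, Proposition 3 applies with $\alpha=\rho^{k-1}$. Otherwise $(1,\gamma)$ or some $(\rho^r,\gamma)$ is $\rho$-blind. Then (5) applies with $\kappa=\sqrt\rho$ and any $g\in[1,\sqrt\rho)$.

The additive terms in these bounds depend on neither $\theta$ nor the tariff. Hence
$$\Gamma_k^\uparrow(L)\ge\sqrt\rho\ge\sqrt{L^{1/k}-3}\ge L^{1/(2k)}-1.$$

Now consider any tariff with one reading. Suppose that $S(T)$ misses $[0,1)$ for some $T\in\{1,L\}$. Then $(1,T)$ is $\rho$-blind for every $\rho$, and (5) applies with $g=\sqrt L$, $\kappa=2g$ and $\rho$ large. Otherwise $S(1)$ and $S(L)$ lie in $[0,1)$, and Proposition 3 applies with $\alpha=1$ and $\gamma=\rho=L$. ∎

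The additive term in (5) matters for moderate $\theta$. To cover that range, we use smaller values of $\rho$ and chains of blind pairs.

**Lemma 7.** Let $\rho\ge3$ and $h\ge1$ be integers with $\rho^{4kh}\le L$. There are lengths $\gamma_0\ge\dots\ge\gamma_h$ such that each pair $(\gamma_{i+1},\gamma_i)$ is $\rho$-blind.

*Proof.* We choose scales $y_h=1,y_{h-1},\dots,y_0$ in turn. Given $y_{i+1}$, put $Z=y_{i+1}\rho^{k+1}$. Call $x$ *unsafe* if
$$S(y_{i+1}\rho^{r-1})\cap[x-y_{i+1}\rho^r,x)\ne\emptyset\quad\text{for some }1\le r\le k+1.$$
The unsafe set has measure below $2kZ$. Since $\sum_{r\ge1}\rho^{-r}<1$, some $y_i\in[Z,(2k+1)Z]$ makes all of $y_i\rho,\dots,y_i\rho^{k+1}$ safe.

Put $\gamma_0=\rho y_0\le\rho^{(2k+1)h+1}\le L$. Given $\gamma_i$, one of the $k+1$ intervals $[y_{i+1}\rho^{r-1},y_{i+1}\rho^r)$ misses $S(\gamma_i)$. Let $\gamma_{i+1}$ be its right endpoint. The pair then satisfies (II). ∎

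**Proposition 5.** Let $g$ and $h$ be positive integers.

(a) If $(7g)^{24kg}\le\min(L,\theta)$, every tariff with $k$ readings has $c\ge\frac g2\ln\theta$.

(b) If $4^{15kh^2}\le\min(L,\theta)$, every monotone tariff with $k$ readings has $c\ge2^h$.

*Proof.* (a) Take $\rho=(7g)^g$ and $\kappa=2g$, which satisfy the first case of (3). Lemma 7 supplies a blind pair. Here $\xi\le4k\ln\rho$, so (5) gives
$$c\ge g(\ln\theta-12k\ln\rho)\ge\tfrac g2\ln\theta.$$

(b) Take $\rho=4^h$ and the chain of Lemma 7. Put $x_i=2^{i+1}k\ln\rho$ and $B_i=\rho^{6k(i+1)}$. We claim that $\gamma_i$ is $(x_i,B_i)$-cheap. For $i=0$ this follows from (2).

For the step from $i<h$ to $i+1$, apply Lemma 6 with $g=2^i$, $\kappa=2^{i+1}$ and $x=x_{i+1}$. Its conditions hold because
$$g\kappa\le\rho,\qquad\xi\le x_i,\qquad B'=\rho^{2+4k}B_i\le B_{i+1},\qquad2\rho e^{\xi/\kappa}B'\le\rho^{3k}B_h\le\rho^{15kh}\le\theta.$$
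Since $B_h<\theta$, we obtain $c>x_h\ge2^h$. ∎

**Corollary 2.** For $\theta\ge L$ and small requests, $\Theta(\log L)$ readings are necessary and sufficient for a ratio of $O(\ln\theta)$, with a constant independent of $L$.

*Proof.* Sufficiency is Proposition 1 with $k=\lceil\log_2L\rceil$ and $\omega=1$. Conversely, suppose that $c\le C\ln\theta$, and fix an integer $g>2C$. Proposition 5(a) forces $k>\ln L/(24g\ln(7g))$. ∎

## 5. Conclusion and remarks

### 5.1. Conclusion

For deterministic monotone tariffs, the number of load readings determines the best coefficient of $\ln\theta$ to within 1. For example, let trips last between 2 and 128 minutes, so that $L=64$. A current-load price that ignores trip length has coefficient at least 64, whatever its shape. A base fare plus a time charge reduces this to at most 9, and no tariff with one reading goes below 8. Three readings reduce it to at most 3.

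### 5.2. Remarks and future research

We have not determined the coefficient for non-monotone tariffs with $2\le k\ll\log L$. For fixed $k\ge4$, Propositions 2 and 5 place it between $\Omega(\log L/\log\log L)$ and $\exp(O(\sqrt{\log L\log\log L}))$.

The lower bounds concern the tariffs of Definition 1. They do not cover rules that randomize, consult the clock, remember bids, or choose readings adaptively. They also do not cover clearing a whole slot by auction, or speed limits that tie a trip's size to its length, both of which appear in the full model of Xi et al. It remains open how far these features can substitute for additional readings.
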